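\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}

\begin{document}
\pagestyle{headings}
\title{A Sharp Threshold for Computing Equilibrium\\ on Simple Paths in Hierarchical\\ Congestion Population Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computing Equilibrium on Simple Paths}
\institute{}
\maketitle

\begin{abstract}
We study hierarchical congestion population games whose users choose among all simple paths by the logit rule. The known polynomial methods either restrict the set of paths or admit walks with cycles.
We give a randomized analogue of the Bellman--Ford method that approximately counts and samples weighted simple paths in an arbitrary directed graph. It is fully polynomial whenever the weight matrix has spectral radius at most~$1$, hence whenever the sums over walks converge. We use it to compute the equilibrium, assuming this condition only at the equilibrium itself.
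The threshold is sharp: on $n$ vertices the problem is NP-hard for spectral radius at most $1+n^{-c}$, for every $c<1$. For self-avoiding walks with equal step weights, we obtain computational phase transitions at weight $1/(\Delta-1)$ on graphs of maximum degree $\Delta$, and at the inverse connective constant on subgraphs of the integer lattice.
\end{abstract}

\section{Problem Statement}

In this section, we recall the multi-level traffic model of \cite{Source}, explain the difficulty caused by cycles, and state the results. A \emph{path} never repeats a vertex, while a \emph{walk} may do so.

Let $W$ be a non-negative matrix with zero diagonal, viewed as the edge weights of a directed graph. For a walk $p$, let $|p|$ be its number of edges and $W(p)$ the product of their weights. We put
\[
Z_h(u,v)=\sum_{p\text{ a path from }u\text{ to }v,\ |p|\le h}W(p),\qquad Z_h(u,u)=1,
\]
and write $Z(u,v)$ for the sum over all paths. The corresponding \emph{logit distribution} gives a path $p$ the probability $W(p)/Z_h(u,v)$, or $W(p)/Z(u,v)$.

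The network consists of directed graphs $\Gamma^k=\langle V^k,E^k\rangle$, $k=1,\dots,m$, without loops or parallel edges and with $n$ vertices in total. Each $E^k$ is the disjoint union of the \emph{real} edges $\tilde E^k$ and the \emph{virtual} edges $\bar E^k$, with $\bar E^m=\emptyset$. A virtual edge $e\in\bar E^k$ stands for a trip between a pair $w(e)$ of vertices of $\Gamma^{k+1}$. The demands $d_w\ge0$ are given on a set $OD$ of pairs of vertices of $\Gamma^1$ and sum to one. In each of these pairs the two vertices are distinct and the second is reachable from the first. Let $E$ be the set of all real edges.

Level $k$ has a rationality parameter $\gamma_k>0$. The smallest and the largest of them are $\gmin$ and $\gmax$. For a vector of expenses $t\in\mathbb R^E$ we define, for $k=m,\dots,1$,
\[
c_e(t)=\begin{cases}t_e,&e\in\tilde E^k,\\ -\gamma_{k+1}\ln Z^{k+1}(w(e);t),&e\in\bar E^k,\end{cases}
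\qquad W^k_e(t)=\exp(-c_e(t)/\gamma_k),
\]
where $Z^k(\,\cdot\,;t)$ is the sum over paths for the matrix $W^k(t)$.

A user picks $w\in OD$ with probability $d_w$ and draws a path for $w$ from the logit distribution. For each virtual edge $e$ of this path the user independently draws a path for $w(e)$, and so on. We call the resulting tree of paths a \emph{route} and denote its law by $\mathsf P_t$. Let $a_e(r)$ be the number of times the route $r$ uses $e\in E$. The vector of flows is $f(t)=\Ex_{\mathsf P_t}a(r)$.

Routes between two vertices of any other level are defined in the same way. Let $L$ bound the number of edges, of both types and with multiplicity, in every route that starts at any level. One can always take $L=n^m$.

Each real edge has a continuous non-decreasing expense function $\tau_e:[0,L]\to[0,T]$. An \emph{equilibrium} is a vector $t^*$ such that $t^*_e=\tau_e(f_e(t^*))$ for all $e\in E$. It exists by Brouwer's theorem. The dual objective of \cite{Source} is
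\[
F(t)=\Phi(t)+\sum_{e\in E}\sigma_e^*(t_e),\qquad
\Phi(t)=\gamma_1\sum_{w\in OD}d_w\ln Z^1(w;t),
\]
where $\sigma_e^*(t_e)=\max_{0\le y\le L}\{yt_e-\int_0^y\tau_e\}$. We need the following quantitative form of the variational principle of \cite{Fisk,Source}, in which $\KL$ is the relative entropy.

\begin{theorem}[Variational principle]\label{th:var}
If $t^*$ is an equilibrium, then
\[
F(t)-F(t^*)\ge\gmin\,\KL(\mathsf P_{t^*}\,\|\,\mathsf P_t)\qquad\text{for all }t\in\mathbb R^E.
\]
In particular, the equilibrium is unique and minimizes $F$.
\end{theorem}
\begin{proof}
Let $k(p)$ be the level of a path $p$ and $P_t(p)$ its logit probability. In a sum over the paths of a route $r$ for the pair $w$, the expenses of virtual edges cancel against the normalizing factors of the next level:
\[
\sum_{p\in r}\gamma_{k(p)}\ln P_t(p)=-\langle a(r),t\rangle-\gamma_1\ln Z^1(w;t).
\]
Let $K_k$ be the $\mathsf P_{t^*}$-expectation of the sum of $\ln(P_{t^*}(p)/P_t(p))$ over the paths of level $k$ in $r$. Conditioning on the levels $1,\dots,k-1$ shows that $K_k\ge0$. Moreover, $\sum_kK_k=\KL(\mathsf P_{t^*}\|\mathsf P_t)$, and the identity above gives
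\[
\sum_k\gamma_kK_k=\Phi(t)-\Phi(t^*)+\langle f(t^*),t-t^*\rangle .
\]
The right side is at most $F(t)-F(t^*)$, since $f_e(t^*)\in\partial\sigma_e^*(t_e^*)$. Two equilibria therefore have the same route law, the same flows and the same expenses. \qed
\end{proof}

To minimize $F$ one has to evaluate sums over paths. In \cite{Source} this is done by the smoothed Bellman--Ford recursion \cite{Nes}. On a graph with cycles that recursion sums over walks of bounded length. The other standard methods also change the choice set. Dial \cite{Dial} keeps an acyclic subgraph, and path-based methods work with an explicit list of paths, see e.g.\ \cite{BB}. Markovian and recursive logit models \cite{Bell,Akamatsu,FFK} admit all walks, and the model of \cite{OH} admits walks of bounded length. The sums over all walks converge exactly when the spectral radius $\rho(W)$ is less than one.

Walks can give a very different answer even when $\rho(W)$ is small. Join two vertices by two paths with $j$ inner vertices each, attach a directed triangle to every inner vertex of the first path, and give all edges the weight $x<1$. Then $\rho(W)=x$, and the logit distribution on paths splits the demand equally. The distribution on walks leaves a share of at most $(1-x^3)^j$ to the second path, and erasing cycles does not change this share. Rejecting the walks that contain cycles takes exponential time.

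Counting paths exactly is \#P-complete \cite{Valiant}, and approximate sampling of simple paths and cycles is intractable in general \cite{JVV,NDS}. Approximation schemes for paths with $h$ edges in general graphs take time exponential in $h$; a recent bound is $2^h$ times a polynomial \cite{Koana}. The importance sampling of \cite{RK} has no polynomial guarantee. Polynomial algorithms are known for nearly shortest paths in the square lattice and some of its subgraphs \cite{PS} and, under a conjecture, for self-avoiding walks in the full lattice \cite{RS}. We are not aware of a polynomial guarantee for arbitrary weighted graphs with $\rho(W)<1$. We prove the following.

\begin{enumerate}
\item If $\rho(W)\le1$, then $Z(u,v)$ has a fully polynomial randomized approximation scheme, and the logit distribution on paths has a polynomial approximate sampler (Theorem~\ref{th:fpras}). No bound on the degrees and no gap $1-\rho(W)$ are needed.
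\item The equilibrium of the hierarchical game can be computed if $\rho(W^k(t^*))\le1$ on every level. The work is polynomial in $n$, $L$, $\gmax/\gmin$, $\ln(2+T/\gmin)$ and the inverse accuracy (Theorem~\ref{th:eq}).
\item Both statements extend to $\rho\le1+O(\ln n/n)$. Under the randomized exponential time hypothesis this window cannot be widened, and for $\rho\le1+n^{-c}$, $c<1$, the problems are NP-hard (Theorem~\ref{th:hard}).
\item The exact threshold can also be located for two-way networks of bounded degree and for grid networks (Theorem~\ref{th:dich}).
\end{enumerate}

For $W_e=\exp(-c_e/\gamma)$ and $\gamma\to0$, the number $-\gamma\ln\rho(W)$ tends to the minimum mean expense of a cycle. So the first statement is a counting analogue of the fact that shortest paths are easy to find in the absence of negative cycles.

We count arithmetic operations. These include elementary functions, the generation of a uniform random number, and the evaluation of $\sigma_e^*$ with a subgradient. The \emph{error} of a sampler is the total variation distance between its output and the target distribution.

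\section{General Numerical Method}\label{sec:method}

In this section, we fix one matrix $W$ on $n\ge2$ vertices and present the method for counting and sampling its paths. Its cost is governed by the weight of round trips:
\[
B_h=\max_{u,v}Z_h(u,v)Z_h(v,u),\qquad B(W)=B_{n-1}.
\]
Note that $1=B_0\le B_1\le\dots\le B(W)$. The number $B(W)$ is the largest term of what is called the bubble diagram in the theory of self-avoiding walks \cite{MS}.

\subsection{Algorithm description}

Like the Bellman--Ford method, ours fills a table $H_h(u,v)$ for $h=0,1,2,\dots$ We call the layer $H_j$ \emph{valid} if
\[
H_j(v,v)=1,\qquad Z_j(u,v)\le H_j(u,v)\le4Z_j(u,v)\quad\text{for all }u,v.
\]
A new layer is computed by a branching process that is guided by the earlier layers.

Fix an origin $o$, a destination $z\ne o$ and $1\le h\le n-1$. A \emph{prefix} is a path $\pi$ from $o$ with $|\pi|\le h$ that contains $z$ at most as its last vertex. We denote the last vertex by $v(\pi)$ and call $\pi$ \emph{complete} if $v(\pi)=z$. We put
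\[
q(\pi)=W(\pi)\,H_{h-|\pi|}(v(\pi),z)\quad\text{for }|\pi|\ge1,\qquad q(o)=\sum_{|\pi|=1}q(\pi).
\]
Thus $q(\pi)$ estimates the weight of the completions of $\pi$, ignoring that they have to avoid $\pi$. For a single prefix this estimate can be exponentially too large. We will see that its sum over all prefixes is under control.

\begin{algorithm}[t]
\begin{algorithmic}
\Require $o\ne z$; $h$; an integer $S\ge h$; the layers $H_0,\dots,H_{h-1}$.
\State \textbf{if} $q(o)=0$ \textbf{then return} $\hat Z=0$
\State $N\gets0$, $\mathcal C\gets$ the empty multiset
\While{$|\mathcal C|<S$} \Comment{one trial}
  \State $N\gets N+1$; create one particle at the trivial prefix $o$
  \While{there is an unprocessed particle; let $\pi$ be its prefix}
    \If{$\pi$ is complete}
      \State add $\pi$ to $\mathcal C$
    \Else
      \ForAll{prefixes $\pi'$ that extend $\pi$ by one edge}
        \State draw $U$ uniformly from $[0,1)$
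        \State create $\lfloor q(\pi')/q(\pi)+U\rfloor$ particles at $\pi'$
      \EndFor
    \EndIf
  \EndWhile
\EndWhile
\State \Return $\hat Z=q(o)S/N$ and a uniformly random element of $\mathcal C$
\end{algorithmic}
\caption{\label{alg:grow}Guided branching.}
\end{algorithm}

\begin{algorithm}[t]
\begin{algorithmic}
\Require $W$; a bound $B\ge1$; a failure probability $\delta\in(0,1/2)$.
\State $H_0\gets$ the identity matrix
\For{$h=1,\dots,n-1$}
  \If{$H_{h-1}(u,v)H_{h-1}(v,u)>64B$ for some $u,v$}
    \State \Return the table and the \emph{obstruction} $(u,v,h-1)$
  \EndIf
  \State $H_h(v,v)\gets1$ for all $v$
  \ForAll{$o\ne z$}
    \State call Algorithm~\ref{alg:grow} with $S=96h$, independently $\lceil8\ln(n^3/\delta)\rceil$ times
    \State (stop a call after $c_0n^4B$ operations and let it return $\hat Z=0$)
    \State $H_h(o,z)\gets$ twice the median of the returned numbers
  \EndFor
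\EndFor
\State \Return the table and \emph{success}
\end{algorithmic}
\caption{\label{alg:table}Bellman--Ford method for simple paths ($c_0$ is a sufficiently large absolute constant).}
\end{algorithm}

The idea of learning the weights for longer self-avoiding walks from shorter ones, with a test at each stage, is due to Randall and Sinclair \cite{RS}. Our method departs from theirs in three respects. 1)~They use translation invariance and learn one number per length, while we learn a table indexed by the endpoints. 2)~They prescribe the exact length, and their time bound rests on a conjectured inequality for concatenation. We only bound the length from above, so erasing a loop keeps a path admissible and the corresponding inequality can be proved. 3)~We replace their Markov chain by branching, in the spirit of \cite{AV,Grassberger}.

\subsection{Accuracy and complexity}

In the next three lemmas, $o,z,h$ are fixed and $Z$ stands for $Z_h(o,z)$. The first one is a version, for bounded length, of the cutting argument behind the bubble bound \cite[Sect.~1.5]{MS}. Its right side involves $B_{h-1}$ rather than $B_h$. This is why Algorithm~\ref{alg:table} can check the cost of a stage before running it.

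\begin{lemma}\label{lem:glue}
With the sum taken over all prefixes,
\[
\sum_{\pi}W(\pi)\,Z_{h-|\pi|}(v(\pi),z)\le n^2B_{h-1}Z.
\]
\end{lemma}
\begin{proof}
The left side is the total weight of the pairs $(\pi,\sigma)$ in which $\sigma$ is a path from $v=v(\pi)$ to $z$ and $|\pi|+|\sigma|\le h$. Let $u$ be the first vertex of $\pi$ that lies on $\sigma$. The piece $\pi[o,u]$ followed by $\sigma[u,z]$ is a path $p$ with $|p|\le h$, and
\[
W(\pi)W(\sigma)=W(p)\,W(\pi[u,v])\,W(\sigma[v,u]).
\]
If $u=v$, the last two pieces are trivial. Otherwise each of them has at least one edge, so each has at most $h-1$ edges. The pair $(\pi,\sigma)$ is determined by $p$, $u$, $v$ and these two pieces. Hence the total weight is at most $Z\sum_{u,v}Z_{h-1}(u,v)Z_{h-1}(v,u)$. \qed
\end{proof}

For the next two lemmas, assume that $H_0,\dots,H_{h-1}$ are valid. Every walk contains a path with the same ends. Therefore $q(o)>0$ if and only if $Z>0$, and a prefix with $q=0$ has only extensions with $q=0$. Assume that $Z>0$. The variable $\lfloor s+U\rfloor$ has mean $s$ and variance at most $s$. By induction on $|\pi|$,
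\begin{equation}\label{eq:mean}
\Ex[\text{number of particles at }\pi\text{ in one trial}]=q(\pi)/q(o).
\end{equation}
For a complete prefix $p$ we have $q(p)=W(p)$.

\begin{lemma}\label{lem:var}
The number $X$ of complete particles in one trial satisfies
\[
\Ex X=Z/q(o)\le1,\qquad \operatorname{Var}X\le h\,\Ex X.
\]
\end{lemma}
\begin{proof}
Let $M(\pi)$ be the total weight of the complete prefixes that start with $\pi$. Validity gives $M(\pi)\le q(\pi)$ for $|\pi|\ge1$, and summation gives $Z=M(o)\le q(o)$. Thus $\phi=M/q\le1$ wherever $q>0$, and $\phi=1$ on complete prefixes.

Let $X_j$ be the sum of $\phi$ over the particles with $|\pi|=j$ and the complete particles with $|\pi|<j$. Then $X_0=Z/q(o)$ and $X_h=X$. For an incomplete particle at $\pi$, the sum of $\phi$ over its children has mean
\[
\sum_{\pi'}\frac{q(\pi')}{q(\pi)}\,\phi(\pi')=\phi(\pi),
\]
and its variance is at most $\sum_{\pi'}\frac{q(\pi')}{q(\pi)}\phi(\pi')^2\le\phi(\pi)$. Particles branch independently. So $(X_j)$ is a martingale, and $X_{j+1}-X_j$ has conditional variance at most $X_j$. Summing over $j$ gives the claim. \qed
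\end{proof}

\begin{lemma}\label{lem:grow}
Algorithm~\ref{alg:grow} has the following properties.
\begin{enumerate}
\item[(a)] It samples the distribution $W(p)/Z$ with error at most $h/S$.
\item[(b)] $\Pr(|Z/\hat Z-1|>\varepsilon)\le3h/(\varepsilon^2S)$ for $0<\varepsilon<1$.
\item[(c)] Its expected number of operations is $O(n^3B_{h-1}S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C_i$ be the number of complete particles in the first $i$ trials of an infinite independent sequence. Then $N$ is the first $i$ with $C_i>S-1$, and $\Ex N<\infty$. Lorden's inequality \cite{Lorden} states that partial sums of independent copies of $X\ge0$, $\Ex X>0$, overshoot any level by at most $\Ex X^2/\Ex X$ in expectation. By Lemma~\ref{lem:var} this is at most $h+1$. Together with Wald's identity we get
\begin{equation}\label{eq:wald}
\Ex N\cdot Z/q(o)=\Ex C_N\le S+h.
\end{equation}

(a) By \eqref{eq:mean} and Wald's identity, the expected number of copies of $p$ in $\mathcal C$ is $\Ex N\cdot W(p)/q(o)\le(S+h)W(p)/Z$. Since $|\mathcal C|\ge S$, the path $p$ is returned with probability at most $(1+h/S)W(p)/Z$.

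(b) Let $\theta=\Ex X\le1$ and $N_\pm=\lfloor(1\pm\varepsilon)S/\theta\rfloor$. Since $Z/\hat Z=\theta N/S$, the event in (b) implies $N\le N_-$ or $N>N_+$. In the first case $C_{N_-}\ge S$, while this variable has mean at most $(1-\varepsilon)S$ and variance at most $hS$. In the second case $C_{N_+}\le S-1$, while this variable has mean at least $(1+\varepsilon)S-1$ and variance at most $2hS$. Chebyshev's inequality gives (b).

(c) By validity and Lemma~\ref{lem:glue},
\[
\sum_\pi q(\pi)\le2\sum_{|\pi|\ge1}q(\pi)\le8n^2B_{h-1}Z.
\]
By \eqref{eq:mean}, \eqref{eq:wald} and Wald's identity, the expected number of all particles is at most $8n^2B_{h-1}(S+h)$. Each of them costs $O(n)$ operations. \qed
\end{proof}

We can now prove the guarantee for Algorithm~\ref{alg:table}. It holds for every matrix $W$. An obstruction plays the role of a negative cycle in the classical method.

\begin{theorem}\label{th:table}
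Algorithm~\ref{alg:table} makes $O(n^7B\ln(n/\delta))$ operations. With probability at least $1-\delta$, its output has the following properties, where $h=n-1$ in the case of success.
\begin{enumerate}
\item[(i)] If it is an obstruction $(u,v,h)$, then $Z_h(u,v)Z_h(v,u)>4B$. In particular, the output is success if $B(W)\le B$.
\item[(ii)] In both cases, for any $o\ne z$ with $Z_h(o,z)>0$ and any $\xi,\delta'\in(0,1/2)$, the table yields an estimate of $Z_h(o,z)$ within a factor $e^{\pm\xi}$, with probability at least $1-\delta'$, in $O(n^4B\xi^{-2}\ln(1/\delta'))$ operations. It also yields a sampler for $W(p)/Z_h(o,z)$ with error $\xi$ that makes $O(n^4B\xi^{-2})$ operations.
\end{enumerate}
\end{theorem}
\begin{proof}
There are $O(n^3\ln(n/\delta))$ calls, each limited to $c_0n^4B$ operations. Suppose that $H_0,\dots,H_{j-1}$ are valid and that the test at stage $j$ finds no obstruction. Then $B_{j-1}\le64B$. By Lemma~\ref{lem:grow}(c) and Markov's inequality, a call is stopped with probability at most $1/8$. By Lemma~\ref{lem:grow}(b) with $\varepsilon=1/2$, a call therefore returns a number with $Z_j\le2\hat Z\le4Z_j$ with probability at least $3/4$. By Hoeffding's inequality the median fails with probability at most $\delta/n^3$. So all computed layers are valid with probability at least $1-\delta$. On this event (i) is immediate, and $B_{h-1}\le64B$ for the returned $h$.

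To estimate $Z_h(o,z)$, take $S=\lceil96h/\xi^2\rceil$ and $\varepsilon=\xi/2$ in Lemma~\ref{lem:grow}. Stop each call after eight times the bound in (c), computed with $64B$ in place of $B_{h-1}$, and take the median of $O(\ln(1/\delta'))$ calls. To sample, take $S=\lceil2h/\xi\rceil$ and stop the call after $2/\xi$ times that bound. A stopped call returns a path with the fewest edges. This adds at most $\xi/2$ to the error in (a). \qed
\end{proof}

\subsection{Spectral condition}

It remains to bound $B(W)$. In two-way networks much of $\rho(W)$ comes from walks that go back and forth along one edge, so we also use a smaller quantity. A walk is \emph{non-backtracking} if it has no two consecutive steps $u\to v\to u$. The non-backtracking matrix is indexed by the edges. Its entry in row $(u,v)$ and column $(v,v')$ is $W_{vv'}$ for $v'\ne u$, and its other entries are zero. Let $\lambda(W)$ be the maximum of its spectral radius and of the numbers $\sqrt{W_{uv}W_{vu}}$. Each of these is the growth rate of a family of walks, so $\lambda(W)\le\rho(W)$.

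\begin{lemma}\label{lem:spec}
We have
\[
B(W)\le\max\{1,\rho(W)\}^{2n},\qquad B(W)\le4n^2\max\{1,\lambda(W)\}^{2n}.
\]
\end{lemma}
\begin{proof}
The functions $\rho$ and $\lambda$ are homogeneous of degree one, $B$ is continuous, and $B(sW)\le s^{2n}B(W)$ for $s\ge1$. So it suffices to treat the cases $\rho<1$ and $\lambda<1$.

Let $\rho<1$, and let $y_v\in[1,\infty)$ be the total weight of all walks from $v$. A path from $u$ to $v$ followed by a walk from $v$ is a walk from $u$, and its first visit to $v$ identifies the two parts. Hence $Z(u,v)y_v\le y_u$, and $Z(u,v)Z(v,u)\le1$.

Let $\lambda<1$. Now let $y_v\in[1,\infty)$ be the total weight of the non-backtracking walks from $v$, and let $y_v^u$ be the weight of those that do not begin with the step $v\to u$. Then $y_v=y_v^u+W_{vu}y_u^v$. Since $W_{uv}W_{vu}\le1$,
\begin{equation}\label{eq:edge}
W_{uv}y_v\le W_{uv}y_v^u+y_u^v=y_u.
\end{equation}
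Call an edge $(u,v)$ \emph{bad} if $y_v^u<y_v/2$. This means that the walks beginning with $v\to u$ carry more than half of $y_v$. So at most one bad edge enters each vertex.

Let $Z'(u,v')$ be the weight of the paths from $u$ to $v'$ that are trivial or end with an edge that is not bad. The non-backtracking continuations of such a path have weight at least $y_{v'}/2$. As above, this gives $Z'(u,v')\le2y_u/y_{v'}$.

Every path from $u$ to $v$ is a path counted in some $Z'(u,v')$ followed by $j$ bad edges, where $0\le j\le n-1$. The final segment, including its first vertex $v'$, is determined by $v$ and $j$. By \eqref{eq:edge} its weight is at most $y_{v'}/y_v$. Hence $Z(u,v)\le2ny_u/y_v$ and $B(W)\le4n^2$. \qed
\end{proof}

Theorem~\ref{th:table} and Lemma~\ref{lem:spec} together give the main result of this section.

\begin{theorem}\label{th:fpras}
Let $\rho(W)\le1$ and $\varepsilon,\delta\in(0,1/2)$. There is a preprocessing with $O(n^7\ln(n/\delta))$ operations after which, with probability at least $1-\delta$, the following holds for all $o\ne z$ with $Z(o,z)>0$. The sum $Z(o,z)$ can be estimated within a factor $e^{\pm\varepsilon}$, with probability at least $1-\delta$, in $O(n^4\varepsilon^{-2}\ln(1/\delta))$ operations. The logit distribution on all paths from $o$ to $z$ can be sampled with error $\varepsilon$ in $O(n^4\varepsilon^{-2})$ operations.

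For arbitrary $W$ the same holds with all bounds multiplied by
\[
n^2\max\{1,\lambda(W)\}^{2n}.
\]
In particular, the method is fully polynomial if $\lambda(W)\le1+O(\ln n/n)$.
\end{theorem}

For rational $W$ the method is also polynomial in the bit model. Indeed, every entry of $H_h$ is a linear combination of entries of $H_{h-1}$ with rational coefficients of polynomial length. As an example, for any finite Markov chain one can estimate with small relative error the probability of reaching $z$ from $o$ without repeating a state, however small this probability is.

\section{Application to the Equilibrium Problem}

In this section, we minimize $F$ with Algorithm~\ref{alg:table} as the loading procedure. We assume only that a number $B$ is known for which
\begin{equation}\label{eq:promise}
B(W^k(t^*))\le B,\qquad k=1,\dots,m.
\end{equation}
At other points $t$, including the free-flow expenses, the sums over paths may be intractable. There we turn an obstruction into a hyperplane that separates $t$ from $t^*$.

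Fix a level $k$, vertices $u\ne v$ of $\Gamma^k$ and a bound $h$ with $Z_h^k(u,v;t)>0$. This condition does not depend on $t$. Put $\varphi(t)=\gamma_k\ln Z^k_h(u,v;t)$. Let $\mathsf Q_t$ be the law of the route whose first path has the logit distribution on the paths from $u$ to $v$ with at most $h$ edges, the other paths being drawn as before. The next lemma shows that a sampled gradient of $\varphi$ gives a linear lower bound at a fixed point $t'$, with a sample size independent of the distance to $t'$.

\begin{lemma}\label{lem:cut}
Let $t,t'\in\mathbb R^E$ and $\eta>0$. Let $\bar a$ be the mean of $a(r)$ over $R$ independent routes with law $\mathsf Q_t$. With probability at least $1-e^{-R\eta/\gmax}$,
\[
\varphi(t')\ge\varphi(t)-\langle\bar a,t'-t\rangle-\eta.
\]
\end{lemma}
\begin{proof}
We show by induction on $k=m,\dots,1$ that
\begin{equation}\label{eq:mgf}
\Ex_{\mathsf Q_t}\exp\bigl(\langle a(r),t-t'\rangle/\gmax\bigr)\le\exp\bigl((\varphi(t')-\varphi(t))/\gmax\bigr).
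\end{equation}
Given the first path $p$, the routes for its virtual edges are independent. By the induction hypothesis, the conditional expectation is at most
\[
\exp\Bigl(\sum_{e\in p}\frac{c_e(t)-c_e(t')}{\gmax}\Bigr)=Y^{\gamma_k/\gmax},\qquad Y=\prod_{e\in p}\frac{W^k_e(t')}{W^k_e(t)}.
\]
We have $\Ex Y=\exp((\varphi(t')-\varphi(t))/\gamma_k)$ and $\gamma_k/\gmax\le1$, so Jensen's inequality gives \eqref{eq:mgf}. Now apply Markov's inequality to the product of $R$ independent copies of the variable in \eqref{eq:mgf}. \qed
\end{proof}

\begin{lemma}\label{lem:oracle}
Assume \eqref{eq:promise}. Let $t\in\mathbb R^E$, $0<\eta\le\gmin/8$ and $0<\delta<1/2$. With a number of operations polynomial in $n,L,B,\gmax/\eta,1/\delta$, one can compute a vector $g$ with $\|g\|_2\le2nL$ and either reject or accept $t$, so that the following holds with probability at least $1-\delta$.
\begin{enumerate}
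\item[(a)] If $t$ is rejected, then $\langle g,t^*-t\rangle\le-2\eta$.
\item[(b)] If $t$ is accepted, then $F(t^*)\ge F(t)+\langle g,t^*-t\rangle-\eta$. One also obtains a number $\hat F$ with $|\hat F-F(t)|\le\eta$ and a sampler for $\mathsf P_t$ with error $\delta$ and polynomial cost.
\end{enumerate}
\end{lemma}
\begin{proof}
Put
\[
R=\Bigl\lceil\frac{\gmax}{\eta}\ln\frac{3n^2}{\delta}\Bigr\rceil,\qquad
\zeta=\min\Bigl\{\frac{\eta}{2\gmax},\frac{\delta}{9Ln^2R}\Bigr\},\qquad
\xi=\frac{\gmin\zeta}{\gmax L}.
\]
We process the levels in the order $k=m,\dots,1$. On level $k$ we have expenses $\hat c_e$, which are exact on real edges, and we run Algorithm~\ref{alg:table} on the matrix $\hat W^k_e=\exp(-\hat c_e/\gamma_k)$. If it finds an obstruction, we stop and reject $t$. Otherwise we estimate all sums over paths for $\hat W^k$ within a factor $e^{\pm\xi}$, which defines $\hat c_e$ on the virtual edges of the level above. If all levels succeed, we accept $t$. We choose the failure probabilities in Theorem~\ref{th:table} to have sum at most $\delta/3$, and assume that no failure occurs.

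The error of $\hat c_e$ on a virtual edge is at most $\gmax\xi$ plus the largest total error along a path for $w(e)$. By induction over the levels, the total error along a path $p$ is at most $\gmax\xi$ times the largest number of virtual edges in a route with first path $p$. This is at most $\gmax\xi L=\gmin\zeta$. Hence, on every level reached, the weight of each path is correct within a factor $e^{\pm\zeta}$.

It follows that each path sampler has error at most $\xi+2\zeta\le3\zeta$ with respect to the true weights. A route has at most $L$ paths, so routes are sampled with error at most $3L\zeta\le\delta$. Below we draw $R$ fresh routes for each of at most $n^2$ pairs. They can be coupled with exact independent samples, except with probability $3L\zeta n^2R\le\delta/3$. Except with further probability $\delta/3$, the inequality of Lemma~\ref{lem:cut} with $t'=t^*$ then holds for all these pairs.

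Suppose that $(u,v,h)$ is an obstruction on level $k$. Let $\varphi_1,\bar a_1$ and $\varphi_2,\bar a_2$ correspond to $(u,v,h)$ and $(v,u,h)$, and put $g=-\bar a_1-\bar a_2$. Theorem~\ref{th:table}(i), the bound $\zeta\le1/16$ and \eqref{eq:promise} give
\[
(\varphi_1+\varphi_2)(t)\ge\gamma_k(\ln(4B)-2\zeta)\ge\gamma_k(\ln B+1)\ge(\varphi_1+\varphi_2)(t^*)+\gamma_k.
\]
By Lemma~\ref{lem:cut}, $\langle g,t^*-t\rangle\le-\gamma_k+2\eta\le-2\eta$.

Suppose that $t$ is accepted. Compute a sample mean $\bar a_w$ for each $w\in OD$. Take $s_e\in\partial\sigma_e^*(t_e)\subseteq[0,L]$ and put $g=s-\sum_wd_w\bar a_w$. Lemma~\ref{lem:cut} and the convexity of $\sigma_e^*$ give the inequality in (b). The estimates on the first level give $F(t)$ with error at most $\gamma_1(\xi+\zeta)\le\eta$.

In both cases $\|g\|_\infty\le2L$, and $|E|\le n^2$. \qed
\end{proof}

\begin{theorem}\label{th:eq}
Assume \eqref{eq:promise} and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, one can find a vector $\hat t$ with $F(\hat t)-F(t^*)\le\gmin\varepsilon^2$ and a sampler for the equilibrium route law $\mathsf P_{t^*}$ with error $\varepsilon$. The number of operations, both for the construction and for each sample, is polynomial in
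\[
n,\quad L,\quad B,\quad \gmax/\gmin,\quad 1/\varepsilon,\quad \ln(2+T/\gmin).
\]
One can take $B=1$ if $\rho(W^k(t^*))\le1$ for all $k$, and $B=n^{O(1)}$ if $\lambda(W^k(t^*))\le1+O(\ln n/n)$ for all $k$.
\end{theorem}
\begin{proof}
Put $\eta=\gmin\varepsilon^2/8$ and $r_0=\eta/(2nL)$. Let $K$ be the Euclidean ball of radius $r_0$ around $t^*$. We run the central-cut ellipsoid method \cite{GLS} from the ball of radius $nT+r_0$ around the origin, which contains $K$. At the center $t^i$ we compute $g^i$ by Lemma~\ref{lem:oracle} and keep the half-space $\langle g^i,t-t^i\rangle\le0$. We stop early if $g^i=0$.

Each step multiplies the volume by at most $\exp(-1/(2|E|+2))$. So after $I=O(n^4\ln(2+nT/r_0))$ steps the volume is smaller than that of $K$. We use $\delta=\varepsilon/(2I)$ and fresh randomness in each step. With probability at least $1-\varepsilon$, all answers are then correct.

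Either some step cuts off a point of $K$, or some $g^i$ is zero. In both cases there are $i$ and $t'\in K$ with $\langle g^i,t'-t^i\rangle\ge0$. Therefore $\langle g^i,t^*-t^i\rangle\ge-\eta$. By Lemma~\ref{lem:oracle}, this $t^i$ was accepted and $F(t^i)\le F(t^*)+2\eta$.

Let $\hat t$ be the accepted center with the smallest $\hat F$. Then $F(\hat t)-F(t^*)\le4\eta=\gmin\varepsilon^2/2$. By Theorem~\ref{th:var} and Pinsker's inequality, $\mathsf P_{\hat t}$ is within $\varepsilon/2$ of $\mathsf P_{t^*}$ in total variation. The sampler stored at $\hat t$ adds an error of at most $\delta\le\varepsilon/2$. The last statement follows from Lemma~\ref{lem:spec}. \qed
\end{proof}

Averaging $a(r)$ over samples gives the equilibrium flows to any inverse polynomial additive accuracy. The matrices $W^k(t)$ do not increase when $t$ increases. So a bound on $B(W^k)$ at the free-flow expenses $\tau_e(0)$ is sufficient for \eqref{eq:promise}.

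\section{Sharpness of the Threshold}

In this section, we show that the spectral bound cannot be raised. It suffices to use one level, one pair $(o,z)$ and constant non-negative expenses, so that an instance is a matrix $W$ with entries in $[0,1]$. We consider three tasks:
\begin{itemize}
\item estimating $Z(o,z)$ within a factor $2$;
\item sampling the equilibrium path with error $1/4$;
\item finding the equilibrium flows with additive error $\varepsilon$, with $1/\varepsilon$ given in unary.
\end{itemize}
We call a class of instances \emph{hard} if a randomized polynomial algorithm for any one of these tasks implies $\mathrm{NP}=\mathrm{RP}$. We call it \emph{easy} if it has a fully polynomial approximation scheme and sampler as in Theorem~\ref{th:fpras}. The reductions amplify weights by chains of gadgets, an idea taken from \cite{JVV}.

\begin{theorem}\label{th:hard}
For every fixed $0<c<1$, the class of instances with $\rho(W)\le1+n^{-c}$ is hard. If the randomized exponential time hypothesis holds and $\omega(n)\to\infty$, then none of the three tasks has a randomized polynomial algorithm on the class $\rho(W)\le1+\omega(n)\ln n/n$.
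\end{theorem}
\begin{proof}
Deciding whether a directed graph has two vertex-disjoint paths with prescribed ends is NP-complete \cite{FHW}. The reduction from 3-SAT in \cite{FHW} uses a gadget of constant size for each occurrence of a literal, so it has linear size. Add an edge from the end of the first path to the start of the second, and replace the outgoing edges of each vertex by a binary tree. We obtain the following NP-complete problem: in a graph with $\nu$ vertices and out-degrees at most two, is there a path from $o$ to $z$ through a given edge $(u,u')$? By the sparsification lemma \cite{IPZ}, the hypothesis excludes that this problem is solvable in randomized time $O(e^{\alpha\nu})$ for every $\alpha>0$. We may assume that $\nu$ is large and that $z$ is reachable from $o$.

Give all edges the weight $1/2$. Redirect $(u,u')$ to a new vertex $v_0$. Continue it by a path $v_0\to\dots\to v_J$, and then by $2\nu$ diamonds in series that end at $u'$. A diamond consists of two parallel paths of two edges each. All new edges have weight $1$. The new graph has $n=J+7\nu$ vertices, and we take $n\ge14\nu$.

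Let $s=4^{\nu/J}$. Define $y=1$ on the old vertices and $y_{v_i}=s^i$. On the diamonds, let $y$ be the number of paths to $u'$ within the chain. Then $y>0$ and $Wy\le sy$, so
\begin{equation}\label{eq:rho}
\rho(W)\le s\le16^{\nu/n}\le1+4\nu/n.
\end{equation}

The paths from $o$ to $z$ that avoid $v_0$ have total weight at most $1$, since the old weights form a substochastic matrix. A path through $(u,u')$ in the old graph yields paths of total weight at least $4^\nu2^{-\nu}$. So in a negative instance $Z(o,z)\le1$ and the flow on $(u,v_0)$ is zero. In a positive instance $Z(o,z)\ge2^\nu$ and this flow is at least $1-2^{-\nu}$. Each of the three tasks distinguishes the two cases.

For the first claim take $n=\lceil(14\nu)^{1/(1-c)}\rceil$ in \eqref{eq:rho}. For the second, fix any $\alpha>0$ and take $n=\lceil e^{\alpha\nu}\rceil$. Then $\rho(W)\le1+(4/\alpha)\ln n/n$, so the instance is in the class for large $\nu$. A polynomial algorithm would decide it in time $e^{O(\alpha\nu)}$, with an implied constant independent of $\alpha$. \qed
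\end{proof}

Next we consider two-way networks. These are undirected graphs in which each edge has expense $1$ in both directions, that is, weight $x=e^{-1/\gamma}$. The logit distribution is then the self-avoiding walk between two given vertices with step weight $x$. Let $\mu_D$ be the connective constant of $\mathbb Z^D$, the exponential growth rate of the number of paths from the origin. Part (i) below is an analogue for this model of the threshold that Weitz \cite{Weitz} and Sly \cite{Sly} established for weighted independent sets.

\begin{theorem}\label{th:dich}
Fix a rational $x\in(0,1)$.
\begin{enumerate}
\item[(i)] For fixed $\Delta\ge3$, the class of graphs with degrees at most $\Delta$ is easy if $x\le1/(\Delta-1)$ and hard if $x>1/(\Delta-1)$.
\item[(ii)] For fixed $D\ge2$, the class of finite subgraphs of $\mathbb Z^D$ is easy if $x<1/\mu_D$ and hard if $x>1/\mu_D$. For $D\ge5$ it is also easy at $x=1/\mu_D$.
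\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Easy cases.} In (i) the row sums of the non-backtracking matrix are at most $(\Delta-1)x\le1$, so Theorem~\ref{th:fpras} applies. In (ii), $Z(u,v)$ is at most the corresponding sum in the whole lattice. For $x<1/\mu_D$ these sums are bounded by the definition of $\mu_D$. For $x=1/\mu_D$ and $D\ge5$ they are square-summable over $v$ \cite{HS}, hence bounded. So $B(W)=O(1)$ and Theorem~\ref{th:table} applies.

\emph{The reduction.} Deciding whether two given vertices $o,z$ are joined by a Hamiltonian path is NP-hard for graphs with degrees at most three \cite{GJT} and for subgraphs of $\mathbb Z^2$ \cite{IPS}. (To test for a Hamiltonian cycle, try the ends of every edge.) Take such a graph with $\nu$ vertices, $\nu$ large, and let $\ell$ be the length of its longest path from $o$ to $z$.

Suppose that we have a \emph{link}: a graph with $O(\nu)$ vertices and two terminals of degree one, for which the sum over paths between the terminals is $y\ge8^\nu$. Replace each edge by a copy of the link. The new paths that project to an old path $p$ have total weight $y^{|p|}$, and there are at most $4^\nu$ old paths. Hence $y^\ell\le Z(o,z)\le4^\nu y^\ell$, and a random path crosses exactly $\ell$ links with probability at least $1-2^{-\nu}$. The expected number of links crossed is a sum of edge flows. So each of the three tasks determines $\ell$.

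We build the link from $O(\nu)$ copies, in series, of a fixed \emph{amplifier}: a graph with two terminals between which the sum over paths exceeds~$1$.

\emph{Amplifier for (i).} Let $b=\Delta-1$, so that $bx>1$. For every $g\ge3$ there is a $\Delta$-regular graph with girth at least $g$ and at most $4\Delta^g$ vertices \cite{ES}. Take in it a uniformly random non-backtracking walk $v_0,\dots,v_{g^2}$ from a fixed vertex. An equality $v_i=v_j$ with $i<j$ requires $j-i\ge g$. Put $g'=\lfloor(g-1)/2\rfloor$. Given $v_0,\dots,v_{j-g'}$, the $b^{g'}$ continuations up to time $j$ end at distinct vertices. So the walk repeats a vertex with probability at most $g^4b^{-g'}$, which is below $1/2$ for large $g$.

Thus at least $b^{g^2}/2$ of these walks are paths. At least $b^{g^2}/(8\Delta^{g+2})$ of them have the same first step and the same last step. Their union has two terminals of degree one. Its sum over paths is at least $(bx)^{g^2}/(8\Delta^{g+2})$, which exceeds $1$ for large $g$. All degrees in the resulting instance are at most $\Delta$.

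\emph{Amplifier for (ii).} A bridge is a path from the origin whose first coordinate is positive after the start and attains its maximum at the end. The number $b_k$ of bridges with $k$ edges satisfies $b_k^{1/k}\to\mu_D$ \cite[Sect.~3.1]{MS}. At least $b_k/(2k+1)^D$ of them have a common endpoint $(s,v)$, where $s\ge1$ and $v\in\mathbb Z^{D-1}$. By symmetry, equally many end at $(s,-v)$. Concatenating one of each kind gives a bridge from the origin to $(2s,0)$. The union of these bridges has a sum over paths of at least $(x^kb_k/(2k+1)^D)^2$, which exceeds $1$ for a large fixed $k$.

Every vertex of this amplifier other than the origin has first coordinate in $(0,2s]$ and all other coordinates in $[-2k,2k]$. So its consecutive translates by $(2s,0)$ meet only at terminals. Take $j=O(\nu)$ of them and add a straight segment of $2k+1$ edges at each end. The segments cost only the constant factor $x^{4k+2}$, so we obtain a link of span $\Lambda=2sj+4k+2$. Dilate the given subgraph of $\mathbb Z^2\subseteq\mathbb Z^D$ by $\Lambda$ and place a link along each edge. Because of the straight segments, different links meet only at their ends. The instance is therefore a subgraph of $\mathbb Z^D$. \qed
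\end{proof}

By Theorem~\ref{th:eq}, the equilibrium in the easy cases remains computable in the presence of congestion, provided all equilibrium expenses are at least~$1$. We leave open the point $x=1/\mu_D$ for $D=2,3,4$, and whether Theorem~\ref{th:fpras} has a deterministic version. We have not tried to optimize the polynomial exponents.

\begin{thebibliography}{99}
\bibitem{Akamatsu} Akamatsu, T.: Cyclic flows, Markov process and stochastic traffic assignment. Transp. Res. B 30, 369--386 (1996)
\bibitem{AV} Aldous, D., Vazirani, U.: ``Go with the winners'' algorithms. In: FOCS, pp. 492--501 (1994)
\bibitem{BB} Bagchi, D., Boyles, S.D.: Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms. arXiv:2605.21843 (2026)
\bibitem{Bell} Bell, M.G.H.: Alternatives to Dial's logit assignment algorithm. Transp. Res. B 29, 287--295 (1995)
\bibitem{Dial} Dial, R.B.: A probabilistic multipath traffic assignment model which obviates path enumeration. Transp. Res. 5, 83--111 (1971)
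\bibitem{Source} Dvurechensky, P., Gasnikov, A., Gasnikova, E., Matsievsky, S., Rodomanov, A., Usik, I.: Primal-dual method for searching equilibrium in hierarchical congestion population games. arXiv preprint (June 2016)
\bibitem{ES} Erd\H{o}s, P., Sachs, H.: Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12, 251--257 (1963)
\bibitem{Fisk} Fisk, C.: Some developments in equilibrium traffic assignment. Transp. Res. B 14, 243--255 (1980)
\bibitem{FHW} Fortune, S., Hopcroft, J., Wyllie, J.: The directed subgraph homeomorphism problem. Theoret. Comput. Sci. 10, 111--121 (1980)
\bibitem{FFK} Fosgerau, M., Frejinger, E., Karlstr\"om, A.: A link based network route choice model with unrestricted choice set. Transp. Res. B 56, 70--80 (2013)
\bibitem{GJT} Garey, M.R., Johnson, D.S., Tarjan, R.E.: The planar Hamiltonian circuit problem is NP-complete. SIAM J. Comput. 5, 704--714 (1976)
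\bibitem{Grassberger} Grassberger, P.: Pruned-enriched Rosenbluth method: simulations of $\theta$ polymers of chain length up to 1\,000\,000. Phys. Rev. E 56, 3682--3693 (1997)
\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
\bibitem{HS} Hara, T., Slade, G.: Self-avoiding walk in five or more dimensions. I. The critical behaviour. Comm. Math. Phys. 147, 101--136 (1992)
\bibitem{IPZ} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63, 512--530 (2001)
\bibitem{IPS} Itai, A., Papadimitriou, C.H., Szwarcfiter, J.L.: Hamilton paths in grid graphs. SIAM J. Comput. 11, 676--686 (1982)
\bibitem{JVV} Jerrum, M.R., Valiant, L.G., Vazirani, V.V.: Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci. 43, 169--188 (1986)
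\bibitem{Koana} Koana, T.: Approximate counting of $k$-paths in $O^*(2^k)$ time. arXiv:2609.26246 (2026)
\bibitem{Lorden} Lorden, G.: On excess over the boundary. Ann. Math. Statist. 41, 520--527 (1970)
\bibitem{MS} Madras, N., Slade, G.: The Self-Avoiding Walk. Birkh\"auser (1993)
\bibitem{NDS} Najt, L., DeFord, D., Solomon, J.: Complexity and geometry of sampling connected graph partitions. arXiv:1908.08881 (2019)
\bibitem{Nes} Nesterov, Yu.: Characteristic functions of directed graphs and applications to stochastic equilibrium problems. Optim. Eng. 8, 193--214 (2007)
\bibitem{OH} Oyama, Y., Hato, E.: Prism-based path set restriction for solving Markovian traffic assignment problem. Transp. Res. B 122, 528--546 (2019)
\bibitem{PS} Pegden, W., Sevekari, A.: Direct sampling of short paths for contiguous partitioning. arXiv:2307.05042 (2023)
\bibitem{RS} Randall, D., Sinclair, A.: Self-testing algorithms for self-avoiding walks. J. Math. Phys. 41, 1570--1584 (2000)
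\bibitem{RK} Roberts, B., Kroese, D.P.: Estimating the number of $s$-$t$ paths in a graph. J. Graph Algorithms Appl. 11, 195--214 (2007)
\bibitem{Sly} Sly, A.: Computational transition at the uniqueness threshold. In: FOCS, pp. 287--296 (2010)
\bibitem{Valiant} Valiant, L.G.: The complexity of enumeration and reliability problems. SIAM J. Comput. 8, 410--421 (1979)
\bibitem{Weitz} Weitz, D.: Counting independent sets up to the tree threshold. In: STOC, pp. 140--149 (2006)
\end{thebibliography}

\end{document}
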